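# A Short Proof of the Mean Square Error Expansion for Semi-Recursive Substitution Estimates under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Kitaeva and Koshkin on the mean square error of a smooth function of recursive kernel estimates. The assumptions are those used in their proof: a polynomial strong mixing rate, bounded weighted densities, smoothness, regular bandwidths, and a growth restriction on the estimate. Their condition on four-point densities is not needed. The printed formula requires two corrections: its leading coefficients hold only up to $o(1)$, and certain cross terms vanish. We show that both corrections are necessary and prove the corrected formula, keeping the order $3/2$ of the linearization error.

## 1. INTRODUCTION. STATEMENT OF THE PROBLEM

Let $Z_i=(U_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $\mathsf R^m\times\mathsf R$ with density $f$, and put

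$$a_t(x)=\int y^tf(x,y)\,dy .$$

The motivating case is a nonlinear heteroscedastic autoregression, where $U_i$ consists of $m$ earlier values of $Y$. Its conditional mean is $a_1/a_0$, its volatility function is $a_2/a_0-(a_1/a_0)^2$, and its sensitivity functions are the partial derivatives of $a_1/a_0$. All of these are functions of the $a_t$ and their first derivatives.

Fix $x\in\mathsf R^m$ and a nonempty set $Q\subset\{0,1\}$ of orders of differentiation. We use indices $e=(t,r,j)$ and $e'=(p,q,j')$ with $t,p\in\{0,1,2\}$ and $r,q\in Q$. Here $j=1,\dots,m$ if $r=1$, while $j$ takes a single value if $r=0$. For a kernel $\mathbf K(u)=K(u_1)\cdots K(u_m)$ and bandwidths $h_i>0$, set

$$a_e=\partial_j^ra_t,\qquad \mathbf K_e=\partial_j^r\mathbf K,\qquad \xi_{ie}=\frac{Y_i^t}{h_i^{m+r}}\mathbf K_e\Big(\frac{x-U_i}{h_i}\Big),\qquad a_{en}=\frac1n\sum_{i=1}^n\xi_{ie}.$$

Let $A=(a_e(x))_e$ and $A_n=(a_{en})_e$. For a Borel function $H$, the semi-recursive substitution estimate of $H(A)$ is $H(A_n)$. The problem is to expand its mean square error (MSE)

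$$\mathsf u^2(H(A_n))=\mathsf E[H(A_n)-H(A)]^2 .$$

Under strong mixing, this expansion is the main result of Kitaeva and Koshkin [1, Theorem 2]; see also [2]. Their proof divides the lags into short and long ones at a threshold depending on $n$, once for covariances and again for fourth moments. It bounds the fourth moments in two ways, one of which needs four-point densities, and then invokes a general theorem of Koshkin [3]. For kernel regression under mixing, Bosq and Cheze-Payaud [4] found the principal part of the MSE, and Doukhan and Lang [5] bounded moments of the error for nonnegative kernels. Amiri [6] computed variances of recursive estimates, also by a threshold argument.

The proof below needs no threshold, truncation, or four-point density. Its main step is to remove all repeated indices from the fourth power of a sum by Newton's identity, before taking expectations. One covariance bound then handles every remaining product. The passage from $A_n$ to $H(A_n)$ is a single pointwise inequality. The only result quoted beyond elementary analysis is Davydov's inequality [7].

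The individual devices are known. Newton's identity was used in this way for square function inequalities by Pisier [8], who credits a similar idea to Serfling; a general pointwise version is in [9]. Cutting a product at its largest gap is classical [10, 11] and is also done in [1]. Geometric means of covariance bounds are a familiar tool. Treating $A_n$ separately near and far from $A$ goes back to Cramér [12], and the majorant condition is that of [3]. Our contribution is to combine these into a short, complete proof.

We prove the formula of [1] in corrected form, because it is false as printed. Section 4 gives the corrections and explains how we read two ambiguous hypotheses.

## 2. MOMENTS OF THE ESTIMATES OF THE FUNCTIONALS AND THEIR DERIVATIVES

Let $\alpha(g)$ be the strong mixing coefficient of $(Z_i)$. Fix an integer $\nu\ge2$ and a number $0<\delta<2$, and write

$$s=2+\delta,\qquad \lambda=\frac{\delta}{2+\delta},\qquad v_n=\frac1{nh_n^{m+2\max Q}},\qquad \varepsilon_n=v_n+h_n^{2\nu},\qquad T_l=\int u^lK(u)\,du .$$

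For distinct indices, let $f_{i_1\dots i_k}$ be the joint density of $Z_{i_1},\dots,Z_{i_k}$. We say that $\mathcal B(\beta_1,\dots,\beta_k)$ holds if

$$\int|y_1|^{\beta_1}\cdots|y_k|^{\beta_k}f_{i_1\dots i_k}(u_1,y_1,\dots,u_k,y_k)\,dy_1\cdots dy_k$$

is bounded uniformly in $u_1,\dots,u_k$ and in the indices. We use the following conditions, for all $e$ and $t,p=0,1,2$.

**(C1)** $\sum_{g\ge1}g^2\alpha(g)^\lambda<\infty$.

**(C2)** $K$ is even and bounded, $\int(1+|u|^\nu)|K(u)|\,du<\infty$, $T_0=1$, and $T_1=\dots=T_{\nu-1}=0$. If $1\in Q$, then $K$ vanishes at infinity and has a bounded integrable derivative.

**(C3)** $a_e$ is bounded and $\nu$ times continuously differentiable, with bounded derivatives of order $\nu$. The function $a_{t+p}$ is continuous at $x$.

**(C4)** $h_n\downarrow0$, $v_n\to0$, and for $\beta=\nu$ and $\beta=-m-2r$, $r\in Q$, there is a constant $S_\beta$ with

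$$\frac1n\sum_{i=1}^nh_i^\beta=(S_\beta+o(1))h_n^\beta. \tag{1}$$

**(C5)** $\mathcal B(0)$, $\mathcal B(4t)$ and $\mathcal B(t,p)$ hold.

**(C6)** $\mathcal B(st,st)$ and $\mathcal B(st,st,st)$ hold.

Throughout, $n$ is large enough that $h_n,v_n\le1$. Constants $C$ do not depend on $n$ or on sample indices, and $\|\cdot\|_\theta$ is the $L^\theta$ norm. For $i\le n$ put

$$\kappa=h_n^m,\qquad V_{ie}=h_n^{m+r}\xi_{ie},\qquad W_{ie}=V_{ie}-\mathsf EV_{ie}.$$

Then $n\kappa\ge1/v_n\ge1$, and

$$a_{en}-\mathsf Ea_{en}=\frac1{nh_n^{m+r}}\sum_{i=1}^nW_{ie}. \tag{2}$$

**Lemma 1** (products of distinct summands). *Under* (C2), (C4) *and* (C5),

$$\|W_{ie}\|_\theta\le C\kappa^{1/\theta}\quad(1\le\theta\le4),\qquad \mathsf E|W_{ie}W_{le'}|\le C\kappa^2\quad(i\ne l). \tag{3}$$

*If* (C6) *also holds, then for distinct indices*

$$\|W_{i_1e}\cdots W_{i_ke}\|_s\le C\kappa^{k/s}\quad(k\le3),\qquad \mathsf EW_{ie}^2W_{le}^2\le C\kappa^2 . \tag{4}$$

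Define

$$\omega_e=\frac{T_\nu}{\nu!}\sum_{l=1}^m\partial_l^\nu a_e(x),\qquad
\sigma_{ee'}=\begin{cases}S_{-(m+2r)}\,a_{t+p}(x)\displaystyle\int[K^{(r)}]^2\Big(\int K^2\Big)^{m-1},&(r,j)=(q,j'),\\[2mm] 0,&\text{otherwise.}\end{cases}$$

**Lemma 2** (bias and covariance). *Under* (C1)–(C5),

$$\mathsf Ea_{en}-a_e(x)=(S_\nu\omega_e+o(1))h_n^\nu,\qquad \operatorname{cov}(a_{en},a_{e'n})=\frac{\sigma_{ee'}+o(1)}{nh_n^{m+r+q}} .$$

**Lemma 3** (fourth central moments). *Under* (C1)–(C6), $\mathsf E|A_n-\mathsf EA_n|^4=O(v_n^2)$.

All proofs are in the Appendix.

## 3. MSE OF THE SUBSTITUTION ESTIMATE AND OF ITS PIECEWISE SMOOTH VERSION

Let $H_e$ be the partial derivatives of $H$ at $A$, and let $L_n=\sum_eH_e\,(a_{en}-a_e(x))$.

**Theorem 1** (MSE of the substitution estimate). *Assume* (C1)–(C6) *and the following:*

**(C7)** *$H$ has bounded partial derivatives of the first and second orders near $A$;*

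**(C8)** *$|H(A_n)|\le Cv_n^{-1/4}$ almost surely.*

*Then*

$$\mathsf u^2(H(A_n))=\mathsf EL_n^2+O(\varepsilon_n^{3/2}), \tag{5}$$

*and consequently*

$$\mathsf u^2(H(A_n))=\sum_{e,e'}H_eH_{e'}\left[\frac{\sigma_{ee'}+o(1)}{nh_n^{m+r+q}}+\big(S_\nu^2\omega_e\omega_{e'}+o(1)\big)h_n^{2\nu}\right]+O(\varepsilon_n^{3/2}). \tag{6}$$

We write $M_n$ for the principal part, that is, the sum in (6) with the terms $o(1)$ deleted.

The same proof applies to the piecewise smooth approximation of [3],

$$\widetilde H_n=\frac{H(A_n)}{(1+\delta_n|H(A_n)|^\tau)^\rho},$$

which needs no majorant.

**Theorem 2** (MSE of the piecewise smooth approximation). *Assume* (C1)–(C7). *Let $\tau\ge4$, $\rho\tau\ge1$ and $C^{-1}v_n\le\delta_n\le C\varepsilon_n$. Then* (5) *and* (6) *hold for $\mathsf E[\widetilde H_n-H(A)]^2$.*

## 4. COMPARISON WITH THE PRINTED STATEMENT. EXAMPLES

**The hypotheses.** Conditions (C1)–(C5) and (C7) follow from conditions (1)–(7) of [1, Theorem 2]. The density bounds are understood to be uniform in the lags, as in condition (7) of [1, Lemma 1], on which that theorem rests. Two further points need interpretation.

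First, the majorant in [1] is $C_0d_n^\gamma$ with $\gamma\le1/4$. The symbol $d_n$ denotes a null sequence in condition (5) there and a divergent one in condition (8), and the proof records only that $d_n=O(v_n^{-1}+h_n^{-2\nu})$. We take $d_n$ to be the convergence rate $1/\varepsilon_n$ supplied by [1, Lemma 3]. Condition (C8) covers this choice and every other $d_n=O(1/v_n)$, including the reciprocal of the null sequence.

Second, the bounds corresponding to (C6), and a four-point bound, are printed in [1] only on the diagonal $u_1=\dots=u_k$. A density can be changed at will on that null set, and the proof in [1] applies the bounds off the diagonal. We have stated (C6) accordingly. The principal part does not depend on this reading, since it remains valid when all these bounds are discarded.

**Proposition** (principal part without (C6)). *Under* (C1)–(C5), (C7) *and* (C8), $\mathsf u^2(H(A_n))=M_n+o(\varepsilon_n)$.

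This supplement is proved by truncation and is not used for Theorems 1 and 2.

**The cross terms.** For $r=q=1$ and $j\ne j'$, the printed formula contains the factor $\int(K')^2(\int K^2)^{m-1}$. By Lemma 2 and its proof, the correct factor is

$$\int\mathbf K_e\mathbf K_{e'}=\Big(\int KK'\Big)^2\Big(\int K^2\Big)^{m-2}=0 .$$

All other coefficients agree with those of [1].

**The terms $o(1)$.** These appear in formulas (9) and (12) of [1] but are omitted from its Theorem 2. They cannot be omitted, even for independent data.

Let the $Z_i$ be independent standard normal vectors in $\mathsf R^2$, and let $K$ be the standard normal density. Take $x=0$, $Q=\{0\}$, $\nu=2$, $h_i=i^{-1/5}$ and $H=\min(a_0,1)$. All the conditions hold, and $H(A_n)$ is bounded. For $t=0$, Gaussian integration gives

$$\mathsf E\xi_{ie}=\frac1{\sqrt{2\pi(1+h_i^2)}},\qquad \mathsf E\xi_{ie}^2=\frac1{2\pi h_i\sqrt{2+h_i^2}} .$$

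Thus $\xi_{ie}$ has bias $\omega_eh_i^2+O(h_i^4)$ and variance $(2\sqrt2\,\pi h_i)^{-1}-(2\pi)^{-1}+O(h_i)$. Summing over $i$ and using (5), we get

$$\mathsf u^2(H(A_n))=M_n-\frac1{2\pi n}+O(n^{-6/5}).$$

Since $\varepsilon_n^{3/2}$ has order $n^{-6/5}$, the difference $\mathsf u^2(H(A_n))-M_n$ is not $O(\varepsilon_n^{3/2})$.

**Small $\tau$.** Theorem 3 of [1] also allows any $\tau>0$ when $H(A)\ne0$. We do not claim this, and it can fail. In the preceding example give $Y_i$ a density proportional to $(1+|y|)^{-10}$, and take $H=\exp(a_2)$, $\tau=1/4$, $\rho=4$, $\delta_n=\varepsilon_n$. The event $\{|U_1|\le1,\ Y_1^2\ge Cn\log n\}$ has probability of order $(n\log n)^{-9/2}$. For large $C$ it forces $H(A_n)\ge\delta_n^{-4}$, and hence $\widetilde H_n\ge\delta_n^{-4}/16$. As $\delta_n^{-8}$ has order $n^{32/5}$, the MSE tends to infinity.

## 5. CONCLUSION

Under (C1)–(C8), the expansion (6) rests on three facts. Monotonicity of the bandwidths puts all summands on the single scale $h_n^m$. Newton's identity reduces the fourth moment to a sum of squares and to products with distinct indices. The fourth moment then controls both the Taylor remainder and the event that $A_n$ is far from $A$.

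As in [1], the hypotheses presuppose joint densities of distinct observations. Autoregressions in which the vectors $Z_i$ share coordinates need a separate treatment of the overlapping lags, which is not given here.

## APPENDIX

Each proof ends with $\triangledown$. We use Davydov's inequality [7]: if $X$ is a function of $Z_1,\dots,Z_i$ and $X'$ is a function of $Z_{i+g},Z_{i+g+1},\dots$, then

$$|\operatorname{cov}(X,X')|\le12\,\alpha(g)^{1-2/\theta}\|X\|_\theta\|X'\|_\theta,\qquad 2<\theta\le\infty. \tag{A.1}$$

For $\theta=s$ the exponent of $\alpha(g)$ is $\lambda$.

**Proof of Lemma 1.** Let $\theta\ge1$, let $i_1,\dots,i_k\le n$ be distinct, and suppose that $\mathcal B(\theta t_1,\dots,\theta t_k)$ holds, where $t_l$ is the first entry of $e_l$. Each $\mathbf K_e$ is bounded and integrable, and $h_n\le h_i$. A change of variables therefore gives

$$\mathsf E\prod_{l=1}^k|V_{i_le_l}|^\theta\le C\prod_{l=1}^k\Big(\frac{h_n}{h_{i_l}}\Big)^{m\theta}h_{i_l}^m\int|\mathbf K_{e_l}|^\theta\le C\kappa^k .$$

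The required conditions $\mathcal B$ are either assumed or follow from $z^\beta\le1+z^{\beta'}$ for $z\ge0$ and $0\le\beta\le\beta'$. This proves (3) and (4) with $V$ in place of $W$. To center the factors, expand the product and use the triangle inequality together with $|\mathsf EV_{ie}|\le C\kappa\le C\kappa^{1/\theta}$. $\triangledown$

**Proof of Lemma 2.** Relation (1) implies $h_n^\beta\ge1/(Cn)$, so $\sum h_i^\beta=\infty$. Hence, whenever $c_i\to c$,

$$\frac1n\sum_{i=1}^nc_ih_i^\beta=(S_\beta c+o(1))h_n^\beta . \tag{A.2}$$

By (C5), the functions $a_t$ and $a_{t+p}$ are bounded.

*Bias.* Changing variables, and integrating by parts if $r=1$, we obtain

$$\mathsf E\xi_{ie}=\int\mathbf K(w)\,a_e(x-h_iw)\,dw=a_e(x)+(\omega_e+o(1))h_i^\nu .$$

The second equality follows from Taylor's formula of order $\nu$ and (C2). Indeed, the Taylor remainder divided by $h_i^\nu$ tends to zero and is at most $C|w|^\nu$, so dominated convergence applies. Now use (A.2).

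*Equal sample indices.* Since the means $\mathsf E\xi_{ie}$ are bounded, dominated convergence gives

$$h_i^{m+r+q}\operatorname{cov}(\xi_{ie},\xi_{ie'})=\int\mathbf K_e(w)\mathbf K_{e'}(w)\,a_{t+p}(x-h_iw)\,dw+o(1)\to a_{t+p}(x)\int\mathbf K_e\mathbf K_{e'} .$$

If $(r,j)=(q,j')$, apply (A.2). Otherwise the limit is zero because $KK'$ is odd, and we use $h_i\ge h_n$ and ordinary averaging. In both cases

$$\frac1{n^2}\sum_{i=1}^n\operatorname{cov}(\xi_{ie},\xi_{ie'})=\frac{\sigma_{ee'}+o(1)}{nh_n^{m+r+q}} .$$

*Distinct sample indices.* Let $g=|i-l|\ge1$. By (3) and (A.1), $|\mathsf EW_{ie}W_{le'}|$ is bounded both by $C\kappa^2$ and by $C\kappa^{2/s}\alpha(g)^\lambda$. Taking the geometric mean,

$$\sum_{i\ne l}|\mathsf EW_{ie}W_{le'}|\le Cn\kappa^{1+1/s}\sum_{g\ge1}\alpha(g)^{\lambda/2}=o(n\kappa). \tag{A.3}$$

The series converges because $2\alpha(g)^{\lambda/2}\le g^2\alpha(g)^\lambda+g^{-2}$. By (2), these terms contribute $o(1/(nh_n^{m+r+q}))$ to the covariance. $\triangledown$

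**Proof of Lemma 3.** Fix $e$ and drop it from the notation. Put

$$P_k=\sum_{i=1}^nW_i^k,\qquad G=\sum_{i_1<i_2<i_3<i_4}W_{i_1}W_{i_2}W_{i_3}W_{i_4}.$$

Newton's identity reads

$$P_1^4=24G+6P_1^2P_2-3P_2^2-8P_1P_3+6P_4 .$$

We have $P_4\le P_2^2$ and $8|P_1P_3|\le8|P_1|P_2^{3/2}\le4P_1^2P_2+4P_2^2$. Also $10P_1^2P_2\le P_1^4/2+50P_2^2$. Therefore

$$P_1^4\le48G+114P_2^2 . \tag{A.4}$$

By Lemma 1, $\mathsf EP_2^2\le C(n\kappa+n^2\kappa^2)$.

Write each product in $G$ as $XX'$ by cutting it at a largest gap $g$ between consecutive indices. By (A.1), (4) and $s<4$,

$$|\operatorname{cov}(X,X')|\le C\kappa^{4/s}\alpha(g)^\lambda\le C\kappa\,\alpha(g)^\lambda .$$

The product $\mathsf EX\,\mathsf EX'$ is zero unless the cut is in the middle, in which case it equals $\mathsf E(W_{i_1}W_{i_2})\,\mathsf E(W_{i_3}W_{i_4})$. At most $3ng^2$ quadruples have largest gap $g$. Hence, by (C1), (A.3) and $n\kappa\ge1$,

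$$|\mathsf EG|\le Cn\kappa\sum_{g\ge1}g^2\alpha(g)^\lambda+\Big(\sum_{i<l}|\mathsf EW_iW_l|\Big)^2\le C(n\kappa)^2 .$$

Now (A.4) gives $\mathsf EP_1^4\le C(n\kappa)^2$. By (2),

$$\mathsf E(a_{en}-\mathsf Ea_{en})^4\le C(nh_n^{m+2r})^{-2}\le Cv_n^2 .\qquad\triangledown$$

**Proof of Theorem 1.** Put

$$\zeta=A_n-\mathsf EA_n,\qquad b=\mathsf EA_n-A,\qquad \Delta=\zeta+b,\qquad D=H(A_n)-H(A).$$

Lemmas 2 and 3 give $\mathsf E|\Delta|^4=O(\varepsilon_n^2)$, and so $\mathsf E|\Delta|^3=O(\varepsilon_n^{3/2})$. By (C7), there is $\eta>0$ such that $|D-L_n|\le C|\Delta|^2$ whenever $|\Delta|\le\eta$. Take $n$ so large that $|b|\le\eta/2$.

If $|\Delta|\le\eta$, then $|D^2-L_n^2|\le C|\Delta|^3$. If $|\Delta|>\eta$, then $L_n^2\le C|\Delta|^3$ and $|\zeta|>\eta/2$, while $D^2\le Cv_n^{-1/2}$ by (C8). In either case,

$$|D^2-L_n^2|\le C|\Delta|^3+Cv_n^{-1/2}|\zeta|^4 . \tag{A.5}$$

The right side has expectation $O(\varepsilon_n^{3/2})+O(v_n^{3/2})$, which proves (5). Substituting Lemma 2 into

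$$\mathsf EL_n^2=\sum_{e,e'}H_eH_{e'}\big[\operatorname{cov}(a_{en},a_{e'n})+b_eb_{e'}\big]$$

gives (6). $\triangledown$

**Proof of Theorem 2.** Since $\rho\ge1/\tau$, we have $|\widetilde H_n|\le\delta_n^{-1/\tau}\le Cv_n^{-1/4}$. When $|\Delta|\le\eta$, we also have $|\widetilde H_n-H(A_n)|\le C\delta_n\le C\varepsilon_n$. Thus (A.5) holds for $D=\widetilde H_n-H(A)$, with $C\varepsilon_n^{3/2}$ added on the right. The rest of the proof is unchanged. $\triangledown$

**Proof of the Proposition.** Fix $e$ and $N\ge1$. Split $V_i$ into its parts on $\{|V_i|\le N\}$ and $\{|V_i|>N\}$, and center each part. This gives $W_i=W_i'+W_i''$ and, through (2), $\zeta=\zeta'+\zeta''$. The proofs of (3) and (A.3) apply to both parts. In addition, $|W_i'|\le2N$ and $\mathsf E(W_i'')^2\le C\kappa N^{-2}$.

For the bounded part, take $i_1\le i_2\le i_3\le i_4$ with largest gap $g\ge1$. By (A.1) with $\theta=\infty$ and by (3), the covariance across that gap is at most

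$$C\min\{N^4\alpha(g),\,N^2\kappa^2\}\le CN^3\kappa\,\alpha(g)^\lambda$$

in absolute value. There are at most $3n(g+1)^2$ such quadruples, and those with $g=0$ contribute $O(n\kappa)$ in total. Summing as in Lemma 3, we obtain

$$\mathsf E\Big(\sum_i W_i'\Big)^4\le Cn\kappa N^3+C\Big(\sum_{i\le l}|\mathsf EW_i'W_l'|\Big)^2\le C(n\kappa N^3+n^2\kappa^2).$$

For the other part, fix $c$ with $\lambda/3<c<1/6$. Monotonicity and (C1) give $\alpha(g)^\lambda=O(g^{-3})$, so $\sum\alpha(g)^c<\infty$. For $g=|i-l|\ge1$, the Cauchy–Schwarz inequality, (3), and (A.1) with $\theta=4$ give

$$|\mathsf EW_i''W_l''|\le C\min\{\kappa N^{-2},\,\kappa^2,\,\kappa^{1/2}\alpha(g)^{1/2}\}\le C\kappa N^{6c-2}\alpha(g)^c .$$

The last step is the geometric mean with weights $1-3c$, $c$, $2c$. Hence $\mathsf E(\sum_iW_i'')^2\le Cn\kappa N^{6c-2}$.

Choose $N=v_n^{-\beta}$ with $1/(4-12c)<\beta<1/2$. By (2),

$$\mathsf E\min\{|\zeta|^2,|\zeta|^4\}\le16\,\mathsf E\big(|\zeta'|^4+|\zeta''|^2\big)\le C\big(v_n^2+v_n^3N^3+v_nN^{6c-2}\big)=o(v_n^{3/2}).$$

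The two cases in the proof of Theorem 1 also give

$$(D-L_n)^2\le C|b|^4+Cv_n^{-1/2}\min\{|\zeta|^2,|\zeta|^4\}.$$

Thus $\mathsf E(D-L_n)^2=o(\varepsilon_n)$. By Lemma 2, $\mathsf EL_n^2=M_n+o(\varepsilon_n)=O(\varepsilon_n)$, and the Cauchy–Schwarz inequality completes the proof. $\triangledown$
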